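# Exact rates for deep sieve likelihood estimation with interval-censored data and wide ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du, Wu, Tong and Zhao (2024) fitted the partially linear Cox model to interval-censored data by maximizing the likelihood over sparse ReLU networks and monotone splines. For the nonlinear effect they gave the rate $\gamma_n\log^2n$, where $\gamma_n$ is the minimax rate of a composite Hölder class. This paper determines how far that rate can be improved. We consider networks with $s$ nonzero weights and $K$ hidden layers, where $K$ exceeds a constant, $s/K$ grows polynomially, the widths are at least of order $\sqrt{s/K}$, and $J_n=sK\log n\le n$. The spline is assumed not to dominate the error. Once $J_n$ exceeds a constant multiple of $n\gamma_n^2$, every maximizer has $L^2$ error at least of order $\sqrt{J_n/n}$, at every true function in the class. Under an overlap condition there is a matching upper bound, after clipping if the networks are unbounded. For the standard tuning the exact rate is therefore $\gamma_n\log^{3/2}n$. With $\log^3n$ times fewer weights, the logarithm disappears. The same results hold for least squares over bounded networks in Gaussian regression.

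**MSC2020 subject classifications:** Primary 62N02, 62G20; secondary 62G08, 68T07.

**Keywords and phrases:** Deep neural network, interval censoring, lower bound, overfitting, sieve maximum likelihood.

## 1. Introduction

Periodic follow-up studies locate the onset of a disease only between two examinations. For such interval-censored data, Du et al. [6] studied the partially linear Cox model

$$\Lambda(t\mid Z,X)=\Lambda_0(t)\exp\{\theta_0'Z+g_0(X)\}.\tag{1}$$

They represented $g_0$ by a sparse deep neural network (DNN) and $\log\Lambda_0$ by a monotone spline, and maximized the full likelihood. When $g_0$ lies in a composite Hölder class, their Theorem 3.1 gives the rate $\gamma_n\log^2n$ and their Theorem 3.2 gives the minimax lower bound $\gamma_n$.

Gaps of this kind go back to Schmidt-Hieber [13]. For least squares over networks with $K$ hidden layers and $s\asymp n\gamma_n^2\log n$ nonzero weights, he bounded the squared error by a multiple of $\gamma_n^2K\log^2n$. He suggested that the factor $K\log^2n$ is probably an artifact of the proof. Upper bounds for censored data were obtained by Zhong et al. [19], Yuan et al. [18] and Wu and Zhou [16]. A minimax lower bound cannot decide whether such a factor is real, because it concerns the best estimator and not the one being used.

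We show that the factor is real. Suppose that the depth exceeds a constant, the networks are polynomially wide, the spline does not dominate the error, and

$$J_n=sK\log n$$

lies between a large multiple of $n\gamma_n^2$ and $n$. Then every maximizer of the likelihood has error at least of order $\sqrt{J_n/n}$. This holds at every $g_0$ in the class, including $g_0=0$. Under an overlap condition the bound is attained, after clipping if the networks are unbounded. With the standard tuning, $\log^2n$ can thus be replaced by $\log^{3/2}n$ and by nothing smaller. The same procedure attains $\gamma_n$ itself when $J_n\asymp n\gamma_n^2$.

The main contribution is the lower bound. The standard network class can raise the log likelihood by order $J_n$ by fitting noise. It might conceivably do so through narrow spikes at the observations, which would have negligible $L^2$ norm. The usual maximal inequalities do not exclude this, since they contain an additive term of the same order $J_n$. We show that functions at distance $o(\sqrt{J_n/n})$ from $g_0$ can gain only $o(J_n)$, even when the weights are unrestricted.

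Several ingredients come from earlier work. Layerwise counting and bit extraction are due to Bartlett et al. [2, 3], whose results identify $J_n$ as the order of the VC dimension in our regime. Approximation by bit extraction was developed in [10, 14, 17]; see Nagler and Langer [11] for recent results on compositions. Ou and Bölcskei [12] obtained tight covering numbers, used depth to compensate for bounded weights, and removed the logarithm in univariate Lipschitz regression. Liu et al. [9] removed it with networks that emulate splines. We prove the approximation result that we need in full. Lower bounds for empirical risk minimizers that compare a global supremum with a local one appear in [4, 5, 8]. We are not aware of an earlier lower bound for these deep estimators that matches the upper bound including its logarithms.

Section 2 defines the estimator and Section 3 states the results. Section 4 applies the argument to least squares, and Section 5 discusses its limits. All proofs are in the Supplementary material.

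## 2. Methodology

### 2.1. Likelihood function

Let the failure time $T$ follow (1), with $Z\in\mathbb R^p$ and $X\in[0,1]^r$. Each subject is examined at times $U<V$, which are independent of $T$ given $(Z,X)$. We observe $n$ independent copies of $O=(\delta_1,\delta_2,\delta_3,U,V,Z,X)$, where the $\delta_j$ indicate $T\le U$, $U<T\le V$ and $T>V$.

For $\tau=(\theta,g,\phi)$ put

$$\eta_\tau(t)=\theta'Z+g(X)+\phi(t),\qquad S_\tau(t)=\exp\{-e^{\eta_\tau(t)}\}.$$

The true value is $\tau_0=(\theta_0,g_0,\phi_0)$, with $\phi_0=\log\Lambda_0$. The log likelihood is $l_n(\tau)=\sum_i\log L_\tau(O_i)$, where

$$L_\tau(O)=\delta_1\{1-S_\tau(U)\}+\delta_2\{S_\tau(U)-S_\tau(V)\}+\delta_3S_\tau(V).$$

### 2.2. DNN-based estimation procedure

With $\sigma(y)=\max(y,0)$, let $\mathcal G$ consist of the functions

$$g(x)=W_K\sigma(\cdots\sigma(W_0x+v_0)\cdots)+v_K$$

that have hidden widths $p_1,\dots,p_K$, have all parameters bounded by $B$ in absolute value, and satisfy

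$$\sum_{k=1}^K(\|W_k\|_0+\|v_k\|_0)\le s,\qquad \|g\|_\infty\le D.$$

Both $B$ and $D$ may be infinite. The estimator of [6] has $B=1$ and $D=\infty$, and the proof there passes to a finite $D$.

Let $\mathcal M_n$ be the set of combinations of $q_n$ B-splines with nondecreasing coefficients. It is closed under adding constants. The sieve is $\mathcal T_n=\Theta\times\mathcal G\times\mathcal M_n$, where $\theta_0\in\Theta\subset\mathbb R^p$. Fix any sequence $\varepsilon_n\to0$, and call $\hat\tau=(\hat\theta,\hat g,\hat\phi)\in\mathcal T_n$ a *near-maximizer* if

$$l_n(\hat\tau)\ge\sup_{\mathcal T_n}l_n-\varepsilon_nJ_n.$$

Every maximizer is a near-maximizer.

## 3. Asymptotic properties

Let $\mathcal H$ be the class of compositions $f_q\circ\cdots\circ f_0$ with the following properties. The map $f_i$ has $d_i$ inputs and $d_{i+1}$ outputs, where $d_0=r$ and $d_{q+1}=1$. Each output depends on at most $\tilde d_i$ inputs and lies in the Hölder ball of smoothness $\alpha_i$ and radius $M$. The domain is $[0,1]^r$ for $i=0$ and $[-M,M]^{d_i}$ otherwise. Smaller domains, as in [6], are covered by extension and an increase of $M$.

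Write $\mathcal H_0=\{g\in\mathcal H:Eg(X)=0\}$ and

$$\tilde\alpha_i=\alpha_i\prod_{k>i}(\alpha_k\wedge1),\qquad \zeta=\min_i\frac{\tilde\alpha_i}{\tilde d_i},\qquad \gamma_n=n^{-\zeta/(2\zeta+1)}.$$

Note that $(n\gamma_n^2)^{-\zeta}=\gamma_n$. We use the following conditions.

**(A1)** $Z$ is bounded, and the density of $X$ is bounded away from zero and infinity. The times $U,V$ lie in a compact interval on which $\phi_0$ is continuous and strictly increasing, and $V-U$ is bounded away from zero. Also $g_0\in\mathcal H_0$.

**(A2)** For a constant $A\ge2$,

$$s/K\ge n^{1/A},\qquad \min_kp_k\ge A^{-1}\sqrt{s/K},\qquad J_n\le n.$$

Moreover $B\ge1$, $D\ge M+1$ and $K\ge K_0$, where $K_0$ is the constant of Lemma A.3 and depends only on $A$ and $\mathcal H$.

**(A3)** $q_n=o(sK)$ and $\inf_{\phi\in\mathcal M_n}\|\phi-\phi_0\|_\infty=O(\gamma_n)$.

**(A4)** The conditional density of $X$ given $(Z,U)$ is bounded away from zero on $[0,1]^r$.

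**(A5)** Some index $i$ attaining $\zeta$ satisfies $\tilde d_i\le\min(d_0,\dots,d_i)$.

Condition (A2) allows fully connected networks of polynomial width. It also allows the *standard tuning*

$$K\asymp\log n,\qquad s\asymp n\gamma_n^2\log n,\qquad \min_kp_k\gtrsim n\gamma_n^2,\tag{2}$$

which has the orders in condition (C1) of [6].

Suppose $\phi_0$ has a bounded $\nu$th derivative and a continuous positive first derivative. Then monotone splines of sufficiently high order approximate it with error $O(q_n^{-\nu})$, as used in [6]. The choice $q_n\asymp\gamma_n^{-1/\nu}$ satisfies (A3) under (2) if $\nu\ge\zeta$, and whenever $J_n\gtrsim n\gamma_n^2$ if $\nu>\zeta$. Condition (A4) is needed only for the upper bound on $\hat g$. Condition (A5), a version of the dimension condition in [13], is needed only for the worst-case bias.

We measure the estimation and prediction errors by

$$\rho^2(g,g_0)=\inf_{\mu\in\mathbb R}\int_{[0,1]^r}\min\{1,(g-g_0-\mu)^2\}\,dx,$$

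$$\pi^2(\tau)=E\{S_\tau(U)-S_{\tau_0}(U)\}^2+E\{S_\tau(V)-S_{\tau_0}(V)\}^2.$$

A lower bound for $\rho$ is a lower bound for the $L^2$ error under any centering. For fixed finite $D$, $\rho$ is equivalent to the loss $\|g-Eg(X)-g_0\|_{L^2}$ of [6]. For $D=\infty$, it controls that loss after clipping, as shown in the Supplementary material.

Below, "with high probability" means that the outer probability of failure tends to zero, uniformly over $g_0$. The positive constants $c$ and $C$ do not depend on $n$ or $g_0$.

**Theorem 3.1.** *Under (A1)–(A3), with high probability every near-maximizer satisfies*

$$\pi(\hat\tau)\le C\big\{\sqrt{J_n/n}+J_n^{-\zeta}\big\}.$$

*If (A4) also holds, the same bound holds for $\rho(\hat g,g_0)$.*

**Theorem 3.2.** *Under (A1)–(A3), there is a constant $C_0$ such that the following holds with high probability whenever $J_n\ge C_0n\gamma_n^2$. The maximized likelihood satisfies*

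$$cJ_n\le\sup_{\mathcal T_n}l_n-l_n(\tau_0)\le CJ_n,$$

*and every near-maximizer satisfies*

$$\rho(\hat g,g_0)\ge c\sqrt{J_n/n},\qquad \pi(\hat\tau)\ge c\sqrt{J_n/n}.$$

**Theorem 3.3.** *Under (A2) and (A5), for every large $n$ there is a $g_0\in\mathcal H_0$ with $\inf_{g\in\mathcal G}\rho(g,g_0)\ge cJ_n^{-\zeta}$.*

**Corollary 3.4.** *Assume (A1)–(A4), and let $\hat\tau$ be any near-maximizer.*

*(a) Under the standard tuning (2), with high probability*

$$c\gamma_n\log^{3/2}n\le\rho(\hat g,g_0)\le C\gamma_n\log^{3/2}n.$$

*(b) If $J_n\asymp n\gamma_n^2$, then $\rho(\hat g,g_0)\le C\gamma_n$ with high probability.*

*(c) If (A5) holds, the worst-case order of $\rho(\hat g,g_0)$ over $\mathcal H_0$ is $\sqrt{J_n/n}+J_n^{-\zeta}$. The rate $\gamma_n$ is attained uniformly if and only if $J_n\asymp n\gamma_n^2$.*

Part (b) applies to $K\asymp\log n$ with $s\asymp n\gamma_n^2/\log^2n$. It also applies to a fixed $K\ge K_0$ with $s\asymp n\gamma_n^2/\log n$.

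Theorem 3.2 says that each weight contributes order $K\log n$ to the maximized log likelihood. If $K\to\infty$, a penalty of size $O(s\log n)$ is $o(J_n)$. Choosing the number of nonzero weights within $\mathcal G$ by AIC or BIC therefore still gives a near-maximizer, and the same lower bound applies.

The next example explains why the loss is truncated when $D=\infty$.

**Proposition 3.5.** *Let $B=1$, $D=\infty$, $K\asymp\log n$ and $p_1=\cdots=p_K=n$. Fix a distribution satisfying (A1), and assume (A3) for $s\asymp n\gamma_n^2\log n$. There is a deterministic sequence $s\asymp n\gamma_n^2\log n$ such that, with probability tending to one, some $(\theta,g,\phi)\in\mathcal T_n$ satisfies*

$$l_n(\theta,g,\phi)\ge\sup_{\mathcal T_n}l_n-\log^4n,\qquad \inf_\mu\|g-g_0-\mu\|_{L^2}\ge n.$$

## 4. Application

The argument also answers the question about least squares raised in Section 1. Let $Y=g_0(X)+\epsilon$, where $g_0\in\mathcal H$ and $\epsilon$ is standard normal and independent of $X$.

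**Theorem 4.1.** *Suppose that the density of $X$ is bounded away from zero and infinity, and that (A2) holds with a fixed finite $D$. With high probability, every $\hat g\in\mathcal G$ whose residual sum of squares is within $\varepsilon_nJ_n$ of the infimum satisfies*

$$\|\hat g-g_0\|_{L^2}^2\le C(J_n/n+J_n^{-2\zeta}).$$

*If $J_n\ge C_0n\gamma_n^2$ for a sufficiently large constant $C_0$, it also satisfies $\|\hat g-g_0\|_{L^2}^2\ge cJ_n/n$.*

For $s\asymp n\gamma_n^2\log n$, the squared error has exact order $\gamma_n^2K\log^2n$ at every depth allowed by (A2). This is the upper bound of [13]. The networks in [13] have no output bias and count the first layer in $s$. The networks constructed in Lemma A.3 meet both requirements, so the theorem covers that class too.

## 5. Concluding remarks

Under our conditions, the network architecture affects the rate only through $sK\log n$. The standard tuning makes this quantity too large by a factor $\log^3n$, and the maximizer uses the excess to fit noise.

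The results concern global maximizers and near-maximizers with real-valued weights, the setting of the theory in [6, 13]. Our construction stores order $K\log n$ bits in one weight, so it does not describe finite-precision training or early stopping. We have not treated depths below $K_0$, networks of subpolynomial width, or baselines so rough that (A3) fails. We make no claim about the limiting distribution of $\hat\theta$. Finally, Proposition 3.5 does not decide whether exact maximizers with $D=\infty$ converge in the untruncated $L^2$ norm.

## Supplementary material

Throughout, $n$ is large and $P$ denotes expectation under $\tau_0$. Constants may change from line to line.

**Lemma A.1.** *Assume (A2). Let $\mathcal L$ be a linear space of functions of dimension $d\ge1$, whose argument $o$ includes $x$. Fix at most $n^6$ points $o_i$ and thresholds $y_i$. As $g\in\mathcal G$ and $h\in\mathcal L$ vary, the number of vectors $(1\{g(x_i)+h(o_i)>y_i\})_i$ is at most $\exp\{C(sK+d)\log n\}$. If $g$ is any fixed function, the bound is $\exp(Cd\log n)$.*

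*Proof.* We follow [2, 3]. By [1, Theorem 8.3], $k$ polynomials of degree at most $l\ge1$ in $j$ variables produce at most $2(2ekl)^j$ patterns of positive and nonpositive values.

Delete the hidden units that have no nonzero outgoing weight. At most $s$ units and $(r+2)s$ nonzero parameters remain. After relabeling the units, the positions of these parameters can be chosen in at most $\exp(Cs\log n)$ ways. Fix one choice.

Consider a set of parameter values on which the on/off states of all units in the first $k-1$ hidden layers are fixed at every $x_i$. On this set the inputs to layer $k$ are at most $sn^6$ polynomials of degree at most $k$. Fixing their signs divides the set into at most $\exp(Cs\log n)$ parts.

After $K$ such steps, each $g(x_i)+h(o_i)-y_i$ is a polynomial of degree at most $K+1$ in at most $(r+2)s+d$ variables. One more application proves the first bound. For fixed $g$, only this last step is needed, with $d$ variables. ∎

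Say that a class of functions has *complexity $H$* if it is bounded by a constant and, on any $n^4$ points of the sample space, is covered by $e^H$ balls of radius $C/n$ in the maximum norm.

**Lemma A.2.** *Let $\Psi$ have complexity $H$, where $\log n\le H\le Cn$, and suppose $P\psi=0$ for all $\psi\in\Psi$. Fix $b>0$ and $\lambda\ge1$. With high probability, all $\psi\in\Psi$ satisfy*

$$\sum_{i=1}^n(\psi-b\psi^2)(O_i)\le CH-\frac b2\,nP\psi^2,\tag{3}$$

$$\sum_{i=1}^n(\psi+b\psi^2)(O_i)\le\frac{4H}{\lambda}+C_\lambda nP\psi^2.\tag{4}$$

The point of (4) is that the coefficient of $H$ can be made arbitrarily small.

*Proof.* For the two assertions put, respectively,

$$u=\lambda_0\big(\psi-b\psi^2+\tfrac b2P\psi^2\big),\qquad u=\lambda\big(\psi+b\psi^2-C_\lambda P\psi^2\big).$$

The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $Pe^u\le1$ if $\lambda_0$ is a small constant and $C_\lambda$ a large one. Rounding $P\psi^2$ to a grid of $n$ points shows that either class of functions $u$ has complexity $2H$. It suffices to prove $\sup_u\sum_iu(O_i)\le4H$.

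Draw $N=n^4$ independent observations, with empirical measure $P_N$. For functions with values in $[0,C]$, Pollard's inequality [7, Theorem 9.1] states that

$$\Pr\{\sup_f|P_Nf-Pf|>t\}\le8\mathcal N\exp\{-Nt^2/(128C^2)\},$$

where $\mathcal N$ bounds the covering number in $L^1(P_N)$ at radius $t/8$. Apply it to the functions $e^u$, with $t=C'/n$ and $C'$ large. Except with probability $8\exp(2H-cn^2)$, we obtain $\sup_uP_Ne^u\le1+C'/n$.

Condition on such a sample and select $n$ of its members with replacement. Choose the at most $e^{2H}$ centers of the cover within the class, doubling the radius if necessary. For each center, the conditional mean of $\exp\{\sum_iu(O_i)\}$ is at most $e^{C'}$. By Markov's inequality, all centers have sum at most $3H$, except with probability $e^{C'-H}$. Passing from a center to any member of its ball adds only a constant.

Finally, the selected indices are distinct except with probability $n^{-2}$. Given that they are distinct, the selected observations form an independent sample from $P$. ∎

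**Lemma A.3.** *There is a constant $K_0$, depending only on $A$ and $\mathcal H$, such that (A2) implies the following. There are an integer $m\in[cJ_n,J_n]$ and a set $\mathcal E\subset[0,1]^r$ of measure at most $(r+1)n^{-2}$. For each $g_0\in\mathcal H$ there is a function $g^\circ$ with $\|g^\circ-g_0\|_\infty\le CJ_n^{-\zeta}$. For all signs $\xi_0,\dots,\xi_{m-1}\in\{-1,1\}$ and all $h\in[0,1/2]$, some member of $\mathcal G$ equals*

$$g^\circ(x)+h\,\xi_{\lfloor mx_1\rfloor}\qquad\text{for all }x\notin\mathcal E.$$

*Proof.* Take integers $n^{1/(3A)}\le w\le n$ and $1\le\ell\le n$, to be specified in Step 6, and put $m=w^2\ell^2\lfloor\log_2w\rfloor$.

Call a map *realizable* if, on its stated domain, it is computed exactly by a ReLU network of width $O(w)$ and depth $O(\ell)$ with parameters of size $n^{O(1)}$. The implied constants depend only on $A$ and $\mathcal H$. The identity $y=\sigma(y)-\sigma(-y)$ carries a value through a layer. Hence a bounded number of realizable maps can be composed or run in parallel. Affine maps and clipping are realizable. All integers below have size $n^{O(1)}$, so they have $O(1)$ digits in base $w$.

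*Step 1: floors.* For $0<\delta\le1$, the one-layer network

$$F_\delta(y)=\sum_{j=1}^w\Big\{\sigma\Big(\frac{y-j}{\delta}+1\Big)-\sigma\Big(\frac{y-j}{\delta}\Big)\Big\}$$

equals $\lfloor y\rfloor$ if $0\le y<w$ and the fractional part of $y$ is at most $1-\delta$. If instead $0\le y<w^k$, with the same restriction on the fractional part, then $F_{\delta/w^{k-1}}(y/w^{k-1})$ is the leading digit of $\lfloor y\rfloor$. Subtract its contribution and repeat.

Thus $\lfloor y\rfloor$ and its digits are realizable on this domain when $k=O(1)$ and $1/\delta=n^{O(1)}$. In particular, division of an integer by a fixed positive integer, with remainder, is realizable. Negative inputs are handled by a shift.

*Step 2: small tables and products.* For integers $j$ and $a$,

$$I_a(j)=\sigma(j-a+1)-2\sigma(j-a)+\sigma(j-a-1)=1\{j=a\}.$$

Given $G:\{0,\dots,w-1\}^2\to[0,1]$, the two-layer network

$$\sum_{b=0}^{w-1}\sigma\Big(\sum_{a=0}^{w-1}G(a,b)I_a(j)+I_b(k)-1\Big)$$

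has width $O(w)$ and returns $G(j,k)$. It returns zero if the integer $j$ is outside $\{0,\dots,w-1\}$. After scaling, this gives the product of two digits. Expanding into digits shows that multiplication of integers is realizable.

*Step 3: large tables.* We claim that every integer table with at most $w^2\ell^2$ entries is realizable. By shifting and treating each digit separately, assume its values lie in $\{0,\dots,w-1\}$. By Step 1, write the index as $(j,k,l)$, with $0\le j<w\ell$, $0\le k<w$ and $1\le l\le\ell$. Denote the entry by $a(j,k,l)$, and put

$$G(j,k)=\sum_{i=1}^{\ell}a(j,k,i)(2w)^{-i}\in[0,1/2].$$

To compute $G$, run $\ell$ small tables in succession at the arguments $(j-iw,k)$, $0\le i<\ell$, and accumulate their outputs.

Starting from $y_1=G(j,k)$, we have $2wy_i=a(j,k,i)+y_{i+1}$ with $y_{i+1}\in[0,1/2]$. Hence $a(j,k,i)=F_{1/2}(2wy_i)$, and the entries can be extracted in succession. Accumulating $\sigma\{a(j,k,i)+wI_i(l)-w\}$ returns $a(j,k,l)$. Each of the $2\ell$ stages has bounded depth and width $O(w)$, which proves the claim.

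One digit can hold $\lfloor\log_2w\rfloor$ bits, and a small table reads a specified bit from it. Therefore $j\mapsto\xi_j$ is realizable for every sequence of $m$ signs.

*Step 4: one Hölder function.* Let $f$ belong to a fixed Hölder ball of smoothness $\alpha$ on $[0,1]^d$, and let $Q=n^{O(1)}$ be a positive integer. We construct a realizable integer-valued map $\tilde f$ with

$$|\tilde f(j)/Q-f(j/Q)|\le C(m^{-\alpha/d}+Q^{-1}),\qquad j\in\{0,\dots,Q-1\}^d.\tag{5}$$

Put $N=\lfloor(w^2\ell^2)^{1/d}\rfloor$. For $k\in\{0,\dots,N-1\}^d$ and $y\in[0,1]^d$, Taylor expansion gives

$$f\{(k+y)/N\}=\sum_{|\kappa|<\alpha}c_{k,\kappa}y^\kappa+N^{-\alpha}R_k(y).$$

The coefficients are bounded, and all the $R_k$ lie in one fixed Hölder ball of smoothness $\alpha$. That ball has sup-norm entropy at most $Ct^{-d/\alpha}$ at radius $t$ [15, Theorem 2.7.1]. It therefore contains a net $\varphi_0,\dots,\varphi_{w-1}$ of radius $C(\log w)^{-\alpha/d}$. Let $\varphi_{a_k}$ be the element nearest to $R_k$, and put $b=\lfloor w^{1/d}\rfloor$.

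Write $Nj=Qk+u$ by coordinatewise division with remainder, and define

$$\tilde f(j)=\sum_{|\kappa|<\alpha}\Big\lfloor\frac{\lfloor Qc_{k,\kappa}\rfloor u^\kappa}{Q^{|\kappa|}}\Big\rfloor+\Big\lfloor QN^{-\alpha}\varphi_{a_k}\Big(\frac{\lfloor bu/Q\rfloor}{b}\Big)\Big\rfloor.$$

The integers $\lfloor Qc_{k,\kappa}\rfloor$ and $a_k$ form tables with $N^d\le w^2\ell^2$ entries. The last term is a table indexed by $(a_k,\lfloor bu/Q\rfloor)$, with at most $w^2$ entries. So $\tilde f$ is realizable by Steps 1–3. The left side of (5) is at most

$$C/Q+CN^{-\alpha}\{(\log w)^{-\alpha/d}+b^{-(\alpha\wedge1)}\},$$

which proves (5).

*Step 5: composition.* Rescale the intermediate domains of $g_0$ to unit cubes. Let $\mathcal E$ be the set where some $x_j$ equals one, or where $mx_1$ or some $Qx_j$ has fractional part above $1-n^{-2}$. Outside $\mathcal E$, Step 1 computes $\lfloor Qx\rfloor$ and $\lfloor mx_1\rfloor$.

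Apply Step 4 to the components of $f_0,\dots,f_q$ in turn. Clip the intermediate integers to $[0,Q-1]$ and divide the final one by $Q$. Call the result $g^\circ$, and set $g^\circ=g_0$ on $\mathcal E$. The successive errors satisfy

$$\Delta_0\le Q^{-1},\qquad \Delta_{i+1}\le C\big(\Delta_i^{\alpha_i\wedge1}+m^{-\alpha_i/\tilde d_i}+Q^{-1}\big).$$

If $Q$ is a sufficiently large fixed power of $n$, then $\|g^\circ-g_0\|_\infty\le Cm^{-\zeta}$. Add $h\xi_{\lfloor mx_1\rfloor}$ and clip the output to $[-M-1,M+1]$. The clipping changes nothing outside $\mathcal E$.

*Step 6: weights bounded by one.* The resulting network has $k=O(\ell)$ hidden layers and parameters bounded by some $B_0=w^{O(1)}\ge1$. Replace $(W_j,v_j)$ by $(W_j/B_0,v_j/B_0^{j+1})$. By positive homogeneity, the new output $y$ is the old one divided by $B_0^{k+1}$.

Form $w$ copies each of $\sigma(y)$ and $\sigma(-y)$. A further layer with equal weights in $[0,1]$ within each group multiplies these values by any chosen factor in $[1,w]$. Thus $O(\ell)$ further layers restore the original output, as the difference of two units.

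All parameters now lie in $[-1,1]$. The width is at most $K_0w$ and the depth at most $K_0\ell$, for a constant $K_0\ge1$ depending only on $A$ and $\mathcal H$. Choose

$$W=\lfloor A^{-1}\sqrt{s/K}\rfloor,\qquad w=\lfloor W/K_0\rfloor,\qquad \ell=\lfloor K/K_0\rfloor.$$

By (A2) these choices are admissible and give $cJ_n\le m\le J_n$. Pad with identity layers and unused units. The total number of nonzero parameters is at most $4KW^2\le s$, so the network belongs to $\mathcal G$. ∎

**Lemma A.4.** *Assume (A1)–(A3) and put $\beta_n=J_n^{-\zeta}+\gamma_n$. There are constants $c_1,C_1>0$ such that, with high probability,*

$$\sup_{\mathcal T_n}l_n-l_n(\tau_0)\ge c_1J_n-C_1n\beta_n^2.$$

*Proof.* By (A1), $\eta_{\tau_0}$ is bounded and the three true outcome probabilities are at least some $c_*>0$. Add $y_1$ to $\eta_{\tau_0}(U)$ and $y_2$ to $\eta_{\tau_0}(V)$. If $|y_1|$ and $|y_2|$ are below a small constant, the log likelihood of one observation changes by at least

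$$\omega_Uy_1+\omega_Vy_2-C(y_1^2+y_2^2).\tag{6}$$

The scores $\omega_U,\omega_V$ are bounded and have mean zero given $(U,V,Z,X)$. Their sum $\omega$ equals $-\exp\{\eta_{\tau_0}(V)\}$ when $\delta_3=1$, so $E(\omega^2\mid X)\ge c$.

Take $m$ from Lemma A.3 and set $T_j=\sum_i\omega_i1\{\lfloor mX_{i1}\rfloor=j\}$ for $0\le j<m$. Since $m\le n$, we have $ET_j^2\ge cn/m$ and $ET_j^4\le C(n/m)^2$. Hölder's inequality gives

$$E|T_j|\ge(ET_j^2)^{3/2}(ET_j^4)^{-1/2}\ge c\sqrt{n/m}.$$

By the Efron–Stein inequality, $\sum_j|T_j|$ has variance at most $Cn$. Hence $\sum_j|T_j|\ge c\sqrt{nm}$ with high probability. Also, with high probability no $X_i$ lies in $\mathcal E$.

Choose $\xi_j$ to be the sign of $T_j$, with either choice at zero. Let $h=\kappa\sqrt{m/n}$ for a small constant $\kappa$, and let $g$ be the network of Lemma A.3. Take a nonrandom $\phi^\circ\in\mathcal M_n$ within $C\gamma_n$ of $\phi_0$. By (6),

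$$l_n(\theta_0,g,\phi^\circ)-l_n(\tau_0)\ge h\sum_j|T_j|+R-Cn(h^2+\beta_n^2).$$

Here $R$ is the sum of the linear terms arising from the nonrandom functions $g^\circ-g_0$ and $\phi^\circ-\phi_0$. It has mean zero and variance at most $Cn\beta_n^2$. Since $n\beta_n^2\to\infty$, we have $|R|\le n\beta_n^2$ with high probability.

The right side is then at least $(c\kappa-C\kappa^2)m-Cn\beta_n^2$. A sufficiently small $\kappa$ completes the proof. ∎

**Proof of Theorem 3.1.** Put $\psi_\tau=L_\tau/L_{\tau_0}-1$. Then

$$-1\le\psi_\tau\le1/c_*,\qquad P\psi_\tau=0,\qquad P\psi_\tau^2\asymp\pi^2(\tau).$$

Apply Lemma A.1 to $\eta_\tau$ at both examination times of $n^4$ observations, with thresholds $\log\{-\log(j/n)\}$ for $1\le j<n$. Two parameter values with the same pattern have survival probabilities within $1/n$ at all these points. Hence $\{\psi_\tau:\tau\in\mathcal T_n\}$ has complexity $CJ_n$.

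For some $b>0$, we have $\log(1+y)\le y-by^2$ on $[-1,1/c_*]$. By (3), with high probability,

$$l_n(\tau)-l_n(\tau_0)\le\sum_i(\psi_\tau-b\psi_\tau^2)(O_i)\le CJ_n-cn\pi^2(\tau)\tag{7}$$

for all $\tau\in\mathcal T_n$. Together with Lemma A.4, this gives $\pi^2(\hat\tau)\le C(J_n/n+\beta_n^2)$. Since $\gamma_n\le\max(\sqrt{J_n/n},J_n^{-\zeta})$, the first assertion follows.

Because $\eta_{\tau_0}$ is bounded,

$$|S_\tau(U)-S_{\tau_0}(U)|\ge c\min\{1,|\eta_\tau(U)-\eta_{\tau_0}(U)|\}.$$

Given $(Z,U)$, the last difference is $(g-g_0)(X)$ plus a constant. Condition (A4) therefore gives $\pi^2(\tau)\ge c\rho^2(g,g_0)$. ∎

**Proof of Theorem 3.2.** Take $C_0=\max(1,8C_1/c_1)$. Then $\beta_n\le2\gamma_n$, and Lemma A.4 gives $\sup l_n-l_n(\tau_0)\ge c_1J_n/2$. The upper bound on this difference follows from (7). In particular, every near-maximizer satisfies

$$l_n(\hat\tau)-l_n(\tau_0)\ge c_1J_n/3.\tag{8}$$

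For $\tau=(\theta,g,\phi)\in\mathcal T_n$ and $\mu\in\mathbb R$, write

$$\psi_\tau=\psi_1+\psi_2,\qquad \psi_1=\psi_{(\theta,g_0,\phi+\mu)}.$$

Both terms have mean zero. Since $\phi+\mu\in\mathcal M_n$, the second part of Lemma A.1 shows that the functions $\psi_1$ form a class of complexity $Cq_n\log n=o(J_n)$. The functions $\psi_2$ consequently form a class of complexity $CJ_n$. The map $y\mapsto\exp(-e^y)$ is bounded and Lipschitz, so

$$|\psi_2|\le C\min\{1,|g(X)-g_0(X)-\mu|\}.$$

Now $\psi_\tau^2\ge\psi_1^2/2-\psi_2^2$, and hence

$$l_n(\tau)-l_n(\tau_0)\le\sum_i\big(\psi_1-\tfrac b2\psi_1^2\big)(O_i)+\sum_i(\psi_2+b\psi_2^2)(O_i).$$

Apply (3) to the first sum and (4) to the second, and take the infimum over $\mu$. For each fixed $\lambda$, with high probability all $\tau\in\mathcal T_n$ satisfy

$$l_n(\tau)-l_n(\tau_0)\le o(J_n)+\frac{CJ_n}{\lambda}+C_\lambda n\rho^2(g,g_0),$$

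where $C$ does not depend on $\lambda$. Choose $\lambda$ so that $C/\lambda\le c_1/6$. Comparison with (8) yields $n\rho^2(\hat g,g_0)\ge cJ_n$.

Applying (4) directly to $\psi_\tau$ gives $l_n(\tau)-l_n(\tau_0)\le CJ_n/\lambda+C_\lambda n\pi^2(\tau)$. The bound for $\pi(\hat\tau)$ follows in the same way. ∎

**Proof of Theorem 3.3.** Take $i$ from (A5) and put $d=\tilde d_i$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. For an integer $N$ and $k=N^d$ signs $\xi_j$, define

$$f_\xi(x)=\sum_{j\in\{0,\dots,N-1\}^d}\xi_j\,\chi\{N(x_1,\dots,x_d)-j\}.$$

We first embed these functions in $\mathcal H_0$, adapting the construction in [13]. The layers before $i$ pass on small fixed multiples of $x_1,\dots,x_d$. Layer $i$ returns $cN^{-\alpha_i}f_\xi$. A later layer $l$, whose input is bounded by $\delta\le1$, applies $y\mapsto cy$ if $\alpha_l\ge1$, and

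$$y\mapsto c\,\delta^{\alpha_l}\max\{-1,\min(1,y/\delta)\}$$

otherwise. For small $c$, all Hölder norms are at most $M/2$. The composition is $hf_\xi$, with $h\asymp N^{-\tilde\alpha_i}=k^{-\zeta}$ and $h\le1$. Subtracting its mean in the last layer gives an element of $\mathcal H_0$.

Suppose that for every $\xi$ there are $g\in\mathcal G$ and $\mu$ with

$$\int\min\{1,(g-\mu-hf_\xi)^2\}\,dx\le2^{-d}h^2/16.$$

The translates of the central cubes, on which $|f_\xi|=1$, have total measure $2^{-d}$. The indicators of $g>\mu$ and $f_\xi>0$ disagree on at most one sixteenth of that set.

Choose one point uniformly in the first central cube, with the remaining $r-d$ coordinates also uniform, and take its $k$ translates. By averaging and Markov's inequality, some choice gives at most $k/8$ disagreements for at least half of all $\xi$. By Hoeffding's inequality, a Hamming ball of radius $k/8$ contains at most $2^ke^{-k/4}$ sign vectors. The functions $g-\mu$ therefore produce at least $e^{k/4}/2$ patterns on these $k$ points.

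Choose $N$ so that $k\asymp J_n$ with a sufficiently large constant. This contradicts Lemma A.1, applied with $\mathcal L$ equal to the constants. Thus some $\xi$ has $\inf_g\rho(g,hf_\xi)\ge ch\ge cJ_n^{-\zeta}$, and centering does not change $\rho$. ∎

**Proof of Corollary 3.4.** Under (2), $J_n\asymp n\gamma_n^2\log^3n$, so (a) follows from Theorems 3.1 and 3.2. Part (b) and the upper bound in (c) follow from Theorem 3.1.

For the lower bound in (c), use Theorem 3.2 when $J_n\ge C_0n\gamma_n^2$, since then $J_n^{-\zeta}\le\sqrt{J_n/n}$. Otherwise $\sqrt{J_n/n}\le CJ_n^{-\zeta}$, and Theorem 3.3 applies. ∎

**Relation between $\rho$ and the $L^2$ loss.** By (A1), $\inf_\mu\|g-g_0-\mu\|_{L^2}$ is equivalent to $\|g-Eg(X)-g_0\|_{L^2}$. If $D$ is finite, the infimum defining $\rho$ may be restricted to $|\mu|\le D+M$. The truncation then changes it by at most a constant factor.

If $D=\infty$, let $\mu_g$ be a Lebesgue median of $g$, and let $\bar g$ be $g-\mu_g$ clipped to $[-2M-1,2M+1]$. Whenever the integral defining $\rho^2$ is below $1/2$ at $\mu$, we have $|g-g_0-\mu|<1$ on more than half of the cube. Thus $|\mu_g-\mu|\le M+1$, and

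$$|\bar g-g_0-(\mu-\mu_g)|\le(4M+2)\min\{1,|g-g_0-\mu|\}.$$

Hence $\inf_\mu\|\bar g-g_0-\mu\|_{L^2}\le C\rho(g,g_0)$. When $\rho^2\ge1/2$, the same inequality follows from boundedness.

**Proof of Proposition 3.5.** Put $f(x)=n^5\sigma(n^{-2}-x_1)$. Then $\inf_\mu\|f-\mu\|_{L^2}\ge n^2/2$, and with probability tending to one $f$ vanishes at every $X_i$.

Since $K\asymp\log n$, some fixed integer $u$ satisfies $u^{K-1}\ge n^5$. Start with $u$ copies of $\sigma(n^{-2}-x_1)$ and amplify as in Step 6 of Lemma A.3. This computes $f$ with width $u$ and at most $k=u^2K$ counted weights, all bounded by one.

Let $s_0=\lceil n\gamma_n^2\log n\rceil$, and let $R(s)$ denote $\sup l_n-l_n(\tau_0)$ at sparsity $s$. This is nondecreasing in $s$. By Theorem 3.2, with probability tending to one it lies in $[0,Cs_0\log^2n]$ for all $s\in[s_0,2s_0]$. Let $\bar R(s)$ be its value clipped to that interval.

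Among the increments of $E\bar R$ along $s_0,s_0+k,\dots$ up to $2s_0$, one is at most $Ck\log^2n=O(\log^3n)$. For the corresponding $s$, Markov's inequality gives $R(s)-R(s-k)\le\frac12\log^4n$ with probability tending to one.

Take $(\theta,g,\phi)$ whose log likelihood is within one of the supremum at sparsity $s-k$. Both $g$ and $g+f$ are allowed at sparsity $s$, since $2s_0+u\le n$. They give the same likelihood, and by the triangle inequality one of them has centered $L^2$ error at least $n^2/4$. ∎

**Proof of Theorem 4.1.** With $\Delta=g-g_0$, the log likelihood ratio is

$$R_n(g)=\sum_i\{\epsilon_i\Delta(X_i)-\Delta^2(X_i)/2\}.$$

The proof of Lemma A.4 applies with $\omega=\epsilon$, because the quadratic expansion is exact and the remaining steps use only four moments. It gives $\sup_gR_n(g)\ge c_1J_n-C_1n\beta_n^2$ with high probability.

For fixed $\lambda>0$, put $u=\lambda(\epsilon\Delta-\Delta^2/2)-a_\lambda P\Delta^2$. Then

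$$E(e^u\mid X)=\exp\{\lambda(\lambda-1)\Delta^2(X)/2-a_\lambda P\Delta^2\}.$$

Since $\Delta$ is bounded, we can ensure $Pe^u\le1$ with a constant $a_{1/2}<0$ for $\lambda=1/2$, and with a finite constant $a_\lambda$ for each $\lambda>1$. By Lemma A.1, with $n$ equally spaced thresholds in $[-D,D]$, the class $\mathcal G$ has complexity $CJ_n$.

Repeat the resampling argument of Lemma A.2 for the $X_i$ alone, drawing the errors afresh. Apply Pollard's inequality to the bounded functions $E(e^u\mid X)$. Passing from a center to another function now costs at most $C_\lambda n^{-1}\sum_i(1+|\epsilon_i|)=O_p(1)$. With high probability, all $g\in\mathcal G$ therefore satisfy

$$R_n(g)\le CJ_n-cnP\Delta^2,\qquad R_n(g)\le CJ_n/\lambda+C_\lambda nP\Delta^2,$$

where $C$ does not depend on $\lambda$. The first inequality gives the upper bound. The second, with $\lambda$ large, gives the lower bound as in the proof of Theorem 3.2. ∎
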